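\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\spa}{{\rm span}}
\newcommand{\head}{{\rm head}}
\newcommand{\tail}{{\rm tail}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}[]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Random Network Coding with a Few Designed Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It is known that, under general demands, random linear network coding works only when a restrictive maximum flow condition holds, and that deciding whether any linear code works is NP-hard. In this paper, we show that the problem is tractable when there is little interference to remove. Let $K$ count the triples consisting of a sink, a symbol it demands, and an undemanded symbol that can reach it. For every fixed $K$, we decide in randomized polynomial time whether a scalar linear solution exists over some finite field, or over some finite field of a given characteristic. The graph may have cycles, in which case codes are convolutional and may have unbounded memory. This covers every fixed number of unit-rate unicast sessions, although routing two such sessions along edge-disjoint paths is NP-hard. In a solvable acyclic network of size $n$, all but $K$ coefficients can be drawn at random from a large field of a suitable characteristic, and for a fixed such characteristic a solution is found in time $\varphi(K)n^{2K+O(1)}$. Under the randomized exponential time hypothesis, the exponent cannot be made $o(K)$.
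\end{abstract}

\section{Introduction}
Coding inside a network can deliver more than forwarding. For multicast, Ahlswede, Cai, Li, and Yeung showed in 2000 that it attains the maximum flow bound \cite{ACLY00}, and Li, Yeung, and Cai showed in 2003 that linear codes are enough \cite{LYC03}. In the same year, Koetter and M\'edard described linear solutions by polynomial equations \cite{KM03}. In 2006, Ho et al.\ proved that random coefficients from a large field solve every feasible multicast problem with high probability \cite{HMKK06}.

General demands are much harder. Linear solvability is NP-hard \cite{LL04}, and two unicast sessions of unbounded rates already contain the general problem \cite{KATW18}. In 2012, Li determined what random coding achieves in acyclic networks \cite{Li12}. Its success probability tends to $1$ if, at each sink, the maximum flow from all sources equals the demanded rate plus the maximum flow from the undemanded sources. Otherwise it tends to $0$. Li asked whether some computationally feasible method does better.

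Exact algorithms are known for a few sessions. Wang and Shroff settled the case of two unit-rate sessions \cite{WS10}. In 2008, Iwama, Nishimura, Paterson, Raymond, and Yamashita gave a polynomial algorithm for $k$ unit-rate unicast sessions in acyclic networks, when both $k$ and the field size are constants \cite{INPRY08}. They bound the number of coding nodes in terms of $k$ and the field size, and then search for disjoint paths. Both steps meet obstacles in graphs with cycles. There the number of coding nodes is unbounded even for multicast at a fixed rate to a fixed number of sinks \cite{LSB06}, and finding two disjoint paths is NP-hard \cite{FHW80}. To our knowledge, no polynomial algorithm was known for three or more sessions when the field is not fixed, or when there are cycles.

In this paper, we remove both restrictions, with a randomized algorithm that is free to choose the field. It decides linear solvability in polynomial time whenever the interference number $K$ is bounded (Theorem \ref{thm:main}). For $k$ unit-rate unicast sessions, $K\le k(k-1)$. A sink that demands everything that can reach it adds nothing to $K$, so any number of multicast receivers is allowed. In the acyclic case, the method is random network coding with at most $K$ designed coefficients (Theorem \ref{thm:acyclic}). It solves every linearly solvable instance, which answers Li's question for bounded $K$. We also show that the exponent of its running time has the right order, under the randomized exponential time hypothesis (Theorem \ref{thm:hard}). The results concern scalar linear codes, and vector linear codes of a fixed dimension. They do not cover nonlinear codes, or solvability over one prescribed finite field.

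The closest idea in network coding is precoding-based alignment, where the interior is random and only the sources and sinks are designed \cite{MDRJMV15}. Here the designed coefficients may be anywhere. The geometric tools are classical. In particular, cutting a system of few equations down to few variables by a random linear section is a known device, which Garg and Saxena used for systems of bounded transcendence degree \cite{GS20}. What we add is its application to network coding, the treatment of causality as a local condition at the origin, and a way to turn the resulting test into a block code.

\section{Notations}

A network consists of a directed multigraph $G$, possibly with cycles, sources $s_1,\ldots,s_m$ with integer rates $r_1,\ldots,r_m$, and sinks, each of which demands the symbols of some of the sources. Let $r=r_1+\cdots+r_m$, and identify the source symbols with the standard basis vectors $b$ of $\F^r$.

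As in \cite{Li12}, we add a vertex $s_i^*$ and $r_i$ \emph{source edges} from $s_i^*$ to $s_i$, one for each symbol of $s_i$. For every sink $t$, we also add a vertex $t^*$ and one \emph{output edge} from $t$ to $t^*$ for each symbol that $t$ demands. The \emph{size} $n\ge2$ of the network is the number of edges after these additions.

Let $d_t$ be the number of symbols that $t$ demands. Let $\bar d_t$ be the number of other symbols whose source has a directed path to $t$. The \emph{interference number} is
$$K=\sum_t d_t\,\bar d_t .$$
Note that $\sum_t d_t\le n$ and $K\le n^2$.

A linear code has one coefficient $c_{e,e'}$ for each pair of edges with $\head(e)=\tail(e')$. Let $N\le n^2$ be the number of coefficients. The coding vectors satisfy
$$
\psi(e')=\begin{cases}
b, & \text{$e'$ is the source edge of $b$},\\
\sum_{\head(e)=\tail(e')}c_{e,e'}\,\psi(e), & \text{otherwise}.
\end{cases}
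$$
The code is a \emph{solution} if $b\in\spa\{\psi(e):\head(e)=t\}$ whenever $t$ demands $b$. In an acyclic network, the coefficients lie in a finite field $\F$. In a general network, we use convolutional codes \cite{KM03,LS11}: the coefficients lie in $z\F[[z]]$, where $z$ is a unit delay, and the span is taken over $\F((z))$. The recursion then has a unique solution, and the sinks decode with finite delay. The network is \emph{solvable in characteristic $p$} if it has a solution for some finite field $\F$ of characteristic $p$.

Let $C$ be the $n\times n$ matrix with entry $c_{e,e'}$ in row $e'$ and column $e$. The $b$-coordinate of $\psi(e')$ is the entry of $(I-C)^{-1}$ in row $e'$ and in the column of the source edge of $b$. Multiplied by $\det(I-C)$, it becomes a cofactor $a_{e',b}$, which is an integer polynomial in the coefficients of degree less than $n$. It is the zero polynomial if no path leads from $b$ to $e'$. Define the following polynomials.
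\begin{itemize}
\item $f=(f_1,\ldots,f_K)$ lists the $a_{o,b}$ such that $o$ is an output edge of a sink $t$, and $b$ is an undemanded symbol that can reach $t$.
\item $g=\prod_t\det M_t$, where $M_t$ is the $d_t\times d_t$ matrix of the $a_{o,b}$ such that $o$ is an output edge of $t$ and $b$ is demanded by $t$.
\end{itemize}
Thus $\deg f_i\le n$ and $\deg g\le n^2$. In an acyclic network, $\det(I-C)=1$, and each $f_i$ has degree at most one in each variable.

We write $\V(\cdot)$ for the set of common zeros over the algebraic closure $\Fb$. The degree of a closed set is the sum of the degrees of its irreducible components. We use three facts, valid in every characteristic.
\begin{itemize}
\item[(A1)] (Krull's theorem.) If an irreducible variety of dimension $d$ is cut by $j$ equations, every component of the result has dimension at least $d-j$.
\item[(A2)] (Heintz \cite{Hei83}.) We have $\deg(X\cap Y)\le\deg X\cdot\deg Y$. The closure of a linear projection of $X$ has degree at most $\deg X$. Moreover, $X$ is the zero set of polynomials of degree at most $\deg X$. In particular, $\deg\V(f)\le n^K$.
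\item[(A3)] (Jelonek \cite{Jel05}.) If polynomials $h_1,\ldots,h_j$ have no common zero and $\deg h_i\le\delta_i$, where $\delta_i\ge1$, then $1=\sum_i a_ih_i$ with $\deg a_i\le2\delta_1\cdots\delta_j$.
\end{itemize}

All algorithms below have one-sided error. They never accept an unsolvable network, and they accept a solvable one with probability at least $1/2$. Running times are expected times.

\section{Main result}

\begin{lemma}
\label{lem:eq}
A code is a solution if and only if the coefficients of its output edges can be chosen so that $f=0$ and $g\ne0$.
\end{lemma}
\begin{proof}
In both models, $\det(I-C)\ne0$. Given a solution, let the output edge belonging to $t$ and $b$ carry $b$. In the convolutional model, let it carry $z^\delta b$, with $\delta$ so large that the decoding coefficients lie in $z\F[[z]]$. Then $f=0$, and each $M_t$ is a nonzero multiple of the identity.

Conversely, $f=0$ says that the output vectors of $t$ lie in the span of the symbols that $t$ demands, and $g\ne0$ says that they form a basis of this span.
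\end{proof}

It would be enough to ask for coefficients in $\F[[z]]$ with a positive total delay around every cycle. Indeed, replace $z$ by $z^n$. The orders of the coefficients, each reduced by one, then have a nonnegative sum around every cycle. Hence there are integers $\pi(e)$ with $z^{\pi(e')-\pi(e)}c_{e,e'}\in z\F[[z]]$, and this rescaling preserves solutions. In particular, an acyclic solution gives a convolutional one. The converse follows from Lemma \ref{lem:eq} and the Nullstellensatz, so the two notions of solvability agree on acyclic networks.

The next lemma expresses causality as a local condition at the origin, and tests it by linear algebra.

\begin{lemma}
\label{lem:local}
Let $f_1,\ldots,f_K,g$ be polynomials over a finite field $\F$, in any number of variables, with $\deg f_i\le n$ and $\deg g\le n^2$. Let $\m$ be the ideal generated by the variables. Let $J\ge6n^{2K+2}$ be an integer and $\tau=Jn^{K+2}+1$. The following are equivalent.
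\begin{itemize}
\item[(a)] For some finite extension $\F'$ of $\F$, there is a point $c(z)$ with coordinates in $z\F'[[z]]$ such that $f(c(z))=0$ and $g(c(z))\ne0$.
\item[(b)] Some component of $\V(f)$ contains the origin and is not contained in $\V(g)$.
\item[(c)] $g^J\notin(f_1,\ldots,f_K)+\m^\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (b), and let $Z$ be such a component. If $Z$ is a point, then $g(0)\ne0$, and $c(z)=0$ gives (a) and (c).

If $\dim Z\ge2$, the components of $Z\cap\V(g)$ have positive dimension. So there is a hyperplane through the origin that contains none of them and does not contain $Z$. Its intersection with $Z$ has pure dimension $\dim Z-1$, and meets $\V(g)$ in dimension at most $\dim Z-2$. Replace $Z$ by a component of this intersection through the origin, and repeat. We obtain an irreducible curve $\Gamma\subseteq\V(f)$ through the origin, of degree at most $n^K$, which is not contained in $\V(g)$.

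Take a point above the origin on the smooth projective model of $\Gamma$, and expand the coordinate functions in a local parameter $z$. All these objects are defined over some finite field, so we get (a). On the model, $g$ is a nonzero function with at most $n^2\cdot n^K$ poles, counted with multiplicity. Hence $g(c(z))$ has order at most $n^{K+2}$. The substitution of $c(z)$ sends $(f_1,\ldots,f_K)+\m^\tau$ into $z^\tau\F'[[z]]$, and sends $g^J$ to a series of order less than $\tau$. This proves (c).

Now assume that (b) fails. We may assume $g\ne0$. The union of the components of $\V(f)$ not contained in $\V(g)$ avoids the origin. By (A2), some polynomial $h$ over $\Fb$ of degree at most $n^K$ vanishes on this union and has $h(0)\ne0$. With a new variable $v$, the polynomials $f_1,\ldots,f_K,1-vhg$ have no common zero. By (A3), $1$ is a combination of them with multipliers of degree at most
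$$2n^K(n^K+n^2+1)\le J.$$
Putting $v=1/(hg)$ and clearing denominators gives $(hg)^J\in(f_1,\ldots,f_K)$. Since $h(c(z))$ is a unit whenever $c(0)=0$, (a) fails. Since $h$ is a unit modulo $\m^\tau$, (c) fails over $\Fb$. It is a linear algebra condition, so it also fails over $\F$.
\end{proof}

The test in (c) takes time exponential in the number of variables. The next lemma shows that $K+1$ variables suffice, however large the network is. From now on, $f$ and $g$ are the polynomials of the network.

\begin{lemma}
\label{lem:slice}
Assume that $f,g$ satisfy condition (b) of Lemma \ref{lem:local}. Let $A$ be an $N\times(K+1)$ matrix whose entries are independent and uniform in a finite set $\Omega\subseteq\F$ with $|\Omega|\ge2n^{K+4}$. Then with probability at least $1/2$, the polynomials
$$\hat f(u)=f(Au),\qquad \hat g(u)=g(Au)$$
in the variables $u=(u_0,\ldots,u_K)$ also satisfy (b).
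\end{lemma}
\begin{proof}
Let $Z$ be a component as in (b), and let $\kappa$ be its codimension. By (A1), $\kappa\le K$. Let $Y=Z\cap\V(g)$. Then $\dim Y\le N-\kappa-1$ and $\deg Y\le n^{K+2}$.

The set $A^{-1}(Z)$ is isomorphic to the subset of $Z\times\Fb^{K+1}$ cut out by the $N$ equations $c=Au$. By (A1), each of its components has dimension at least $K+1-\kappa$. One of them contains the origin. It therefore suffices to show that, with probability at least $1/2$,
\begin{equation}
\label{equ:dim}
\dim A^{-1}(Y)\le K-\kappa .
\end{equation}
Indeed, the component through the origin is then not contained in $\V(\hat g)$, and neither is a component of $\V(\hat f)$ that contains it.

Start with $Y\times\Fb^{K+1}$, and impose the equations $c_i=(Au)_i$ one at a time, revealing one row of $A$ at each step. By (A2), there are never more than $n^{K+2}$ components. Consider a current component that contains a point $(c,u)$ with $u\ne0$. The next equation holds at this point with probability at most $1/|\Omega|$. If it does not hold there, it lowers the dimension of the component.

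Thus, except with probability $Nn^{K+2}/|\Omega|\le1/2$, every step lowers the dimension of every component not contained in $\{u=0\}$. In that case $A^{-1}(Y)\setminus\{0\}$ has dimension at most
$$(N-\kappa-1)+(K+1)-N=K-\kappa.$$
Since $K-\kappa\ge0$, this proves \eqref{equ:dim}.
\end{proof}

For acyclic networks, the origin plays no role, and we can keep $K$ of the original variables instead.

\begin{lemma}
\label{lem:design}
Assume $\V(f)\not\subseteq\V(g)$. Then there are a set $D$ of at most $K$ variables, and a nonzero polynomial $h$ of degree at most $3n^{2K+2}$ in the other variables, with the following property. If the other variables are given values $a$ with $h(a)\ne0$, then the system $f=0$ in the variables $D$ has an isolated zero at which $g\ne0$.
\end{lemma}
\begin{proof}
Let $Z$ be a component of $\V(f)$ not contained in $\V(g)$, of codimension $\kappa\le K$. Choose $N-\kappa$ coordinates that are algebraically independent on $Z$. Let $\Pi$ be the projection onto them, and let $D$ consist of the remaining $\kappa$ coordinates.

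For $j\in D$, project $Z$ onto the chosen coordinates and $c_j$. The closure of the image is a hypersurface of degree at most $n^K$, and its equation involves $c_j$. Let $h_j$ be the leading coefficient of this equation with respect to $c_j$. Where $\prod_jh_j\ne0$, every $c_j$ is integral over the chosen coordinates. Over this open set, $\Pi:Z\to\Fb^{N-\kappa}$ is finite and dominant, so its fibers are finite and nonempty.

Let $Y$ be the set of points of $Z$ that lie in $\V(g)$ or in another component of $\V(f)$. It is a proper closed subset of $Z$, of degree at most $n^K(n^2+n^K)$. By (A2), a nonzero polynomial $h_0$ of at most this degree vanishes on $\Pi(Y)$. Put $h=h_0\prod_{j\in D}h_j$. Then
$$\deg h\le n^K(n^2+n^K+K)\le3n^{2K+2}.$$
If $h(a)\ne0$, take a point of $Z$ above $a$. It has $g\ne0$ and lies on no other component of $\V(f)$. As the fiber of $Z$ is finite, the point is isolated in the fiber of $\V(f)$.
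\end{proof}

We can now state the main result. Since a convolutional solution may have unbounded memory, the algorithm outputs a finite block code, at an arbitrarily small cost in rate.

\begin{theorem}
\label{thm:main}
There are randomized algorithms for the following tasks on arbitrary directed networks.
\begin{itemize}
\item[(i)] Given a prime $p$ and $0<\varepsilon<1$, decide whether the network is solvable in characteristic $p$, in time $(n/\varepsilon)^{O((K+1)^2)}(\log p)^{O(1)}$. When the algorithm accepts, it also outputs a causal linear block code over a finite field of characteristic $p$. In this code, every edge carries one symbol in each of $\ell$ time steps, source $s_i$ sends at least $(1-\varepsilon)\ell r_i$ symbols, and every sink decodes without error.
\item[(ii)] Decide whether the network is solvable over some finite field, in time $n^{O((K+1)^2)}$.
\end{itemize}
\end{theorem}
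\begin{proof}
Put
$$Q=2n^{K+4},\qquad J=\lceil6(K+1)^2n^{2K+2}/\varepsilon^2\rceil,\qquad \tau=Jn^{K+2}+1 .$$

For (i), let $\F$ be the smallest field of characteristic $p$ with at least $Q$ elements. Choose $A$ as in Lemma \ref{lem:slice}, with $\Omega=\F$, and form the algebra
$$R=\F[u_0,\ldots,u_K]\big/\big((\hat f_1,\ldots,\hat f_K)+\m^\tau\big).$$
Accept if and only if $\hat g^{J}\ne0$ in $R$.

The algebra $\F[u]/\m^\tau$ has dimension at most $\tau^{K+1}$. In it, $\hat f$ and $\hat g$ are computed by a polynomial number of ring operations, using division-free determinants \cite{Ber84}. The test is then a linear system, and the time bound follows.

If the algorithm accepts, Lemma \ref{lem:local} gives a point $u(z)$ without constant terms at which $\hat f=0$ and $\hat g\ne0$. By Lemma \ref{lem:eq}, $c(z)=Au(z)$ is a solution. Conversely, suppose that the network is solvable in characteristic $p$. By Lemmas \ref{lem:eq} and \ref{lem:local}, $f,g$ satisfy (b). By Lemma \ref{lem:slice}, so do $\hat f,\hat g$ with probability at least $1/2$, and then the algorithm accepts by Lemma \ref{lem:local}.

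\vspace{0.3cm}
We next construct the block code, assuming $\hat g^J\ne0$ in $R$. Consider the ideals
$$R\supseteq\hat gR\supseteq\cdots\supseteq\hat g^JR\ne0 .$$
The first has dimension at most $\tau^{K+1}$, and the last has dimension at least $1$. So for some $j<J$, the ideal $\Lambda=\hat g^jR$ satisfies
\begin{equation}
\label{equ:rate}
\frac{\dim\hat g\Lambda}{\dim\Lambda}\ge\tau^{-(K+1)/J}\ge1-\frac{(K+1)\ln\tau}{J}\ge1-\varepsilon .
\end{equation}
The last step uses $\ln\tau\le\sqrt\tau\le\sqrt{2Jn^{K+2}}$ and the choice of $J$.

Let $\ell=\dim\Lambda$. Every edge will carry an element of $\Lambda$, and the coefficients are the entries of $Au$, acting on $\Lambda$ by multiplication. Choose an ordered basis of $\Lambda$ adapted to the filtration $\Lambda\supseteq\m\Lambda\supseteq\m^2\Lambda\supseteq\cdots$, and send the $i$th coordinate at time $i$. The coefficients lie in $\m$, so they act by strictly triangular matrices. Hence each symbol sent depends only on symbols received at earlier times, and the code is causal.

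Let $U\subseteq\Lambda$ be a complement of the kernel of multiplication by $\hat g$. The source edge of $b$ carries a message $x_b\in U$. By \eqref{equ:rate}, $\dim U\ge(1-\varepsilon)\ell$. The matrix $I-C$ is invertible over $R$, and the element $y_o$ on an output edge $o$ satisfies
$$\det(I-C)\,y_o=\sum_b a_{o,b}(Au)\,x_b .$$
The terms of undemanded symbols vanish, because $\hat f=0$ in $R$. So sink $t$ knows $M_t$ applied to its demanded messages. It multiplies by the adjugate of $M_t$ and by the other factors of $\hat g$, and obtains $\hat g\,x_b$ for every demanded $b$. This determines $x_b\in U$. All these objects are computed by linear algebra in $R$.

\vspace{0.3cm}
For (ii), take $\varepsilon=1/2$, and first run (i) for every prime $p\le Q$. Then choose an integer matrix $A$ with independent entries uniform in $\{1,\ldots,Q\}$. Working in $\mathbb{Z}[u]/\m^\tau$, let $\beta$ be the coefficient vector of $\hat g^J$. Let $L$ be the matrix whose columns are the coefficient vectors of the $\hat f_i$ multiplied by the monomials of degree less than $\tau$. All entries have $n^{O(K+1)}$ bits.

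Accept if there is a prime $p$ such that $\beta$ is not in the column span of $L$ modulo $p$. As above, any such prime proves solvability. If the network is solvable in characteristic $p>Q$, then $1,\ldots,Q$ are distinct modulo $p$. By Lemma \ref{lem:slice}, this $p$ is such a prime with probability at least $1/2$.

The condition can be tested without factoring. Compute unimodular matrices $P,P'$ such that $PLP'$ is in Smith normal form, which takes polynomial time \cite{KB79}. Let $\sigma_i$ be the diagonal entry in row $i$, with $\sigma_i=0$ for a zero row, and let $\beta'=P\beta$. Then $\beta$ is in the span modulo every prime if and only if, for each $i$, every prime that divides $\sigma_i$ divides $\beta'_i$. For $\sigma_i=0$, this means $\beta'_i=0$. For $\sigma_i\ne0$, it means that $\sigma_i$ divides $(\beta'_i)^{e}$, where $e$ is the bit length of $\sigma_i$.
\end{proof}

Thus, for every fixed $k$, linear solvability of $k$ unit-rate unicast sessions in a directed graph is in RP, while the existence of edge-disjoint routes is NP-complete for $k=2$ \cite{FHW80}. The theorem also applies to vector linear codes of any fixed dimension $w$. Replace each edge of $G$ by $w$ parallel edges and each rate $r_i$ by $wr_i$; this multiplies $K$ by $w^2$.

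In acyclic networks, we obtain an exact solution, and it differs from a random code in at most $K$ places. We use the convention $0^0=1$.

\begin{theorem}
\label{thm:acyclic}
Let the network be acyclic and solvable in characteristic $p$. Then there is a set $D$ of at most $K$ coefficients such that the following holds for every power $q$ of $p$. If all other coefficients are independent and uniform in $\F_q$, then with probability at least $1-3n^{2K+2}/q$, the coefficients in $D$ can be given values in an extension of $\F_q$ of degree at most $K^K$ that make the code a solution.

Moreover, given $p$, a randomized algorithm finds a solution with probability at least $1/2$ in time $\varphi(K)\,n^{2K+O(1)}(\log p)^{O(1)}$, where $\varphi$ is computable.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:eq}, we may take $D$ and $h$ from Lemma \ref{lem:design}. By the Schwartz--Zippel lemma, the random values $a$ satisfy $h(a)\ne0$ with the stated probability. After they are substituted, $f=0$ is a system over $\F_q$ in at most $K$ variables, of degree at most one in each. By (A2), it has at most $K^K$ isolated zeros. The Frobenius map over $\F_q$ permutes them, so each lies in an extension of degree at most $K^K$. One of them has $g\ne0$, and gives a solution.

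The algorithm takes the least power $q$ of $p$ with $q\ge6n^{2K+2}$, and tries all sets $D$ of size at most $K$. There are at most $(N+1)^K\le n^{2K}$ of them. For each, it draws $a$, and interpolates the system from at most $2^K$ evaluations of the code. It then lists a bounded set of points that includes the isolated zeros, and tests $f=0$ and $g\ne0$ at each.

It remains to do the listing in time depending only on $K$, times a polynomial in $\log q$. By (A2), a zero $x$ is isolated if and only if some polynomial of degree at most $K^K$ vanishes at all other zeros but not at $x$. This is a first-order statement about $x$ and the coefficients of the system, and its length depends only on $K$. Quantifier elimination for algebraically closed fields is effective and uniform in the characteristic \cite{Mar02}. So, with a number of field operations bounded in terms of $K$, we can describe the set of $j$th coordinates of isolated zeros by univariate equations and inequations. Their number and degrees are also bounded in terms of $K$.

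This set is finite, so each of its elements is a root of one of the nonzero polynomials in the description. We find these roots in each extension of degree at most $K^K$ \cite{GG13}, and try all combinations of coordinates.
\end{proof}

The same dimension count refines the dichotomy of \cite{Li12}. When random coding fails on a solvable network, it fails at a rate that does not depend on the size of the network.

\begin{corollary}
\label{cor:prob}
Let the network be acyclic and solvable in characteristic $p$. Let $P(q)$ be the probability that a random linear code over $\F_q$ is a solution. Then there is an integer $0\le\kappa\le K$ such that $P(q)=O(q^{-\kappa})$ for all powers $q$ of $p$, and $P(q)=\Theta(q^{-\kappa})$ for the powers of some power $q_0$ of $p$. The implied constants may depend on the network.
\end{corollary}
\begin{proof}
Let $N_0$ be the number of coefficients that do not belong to output edges. By Lemma \ref{lem:eq}, the solutions form a constructible set $\Sigma\subseteq\Fb^{N_0}$, namely the projection of $\V(f)\setminus\V(g)$. The latter set has dimension at least $N-K$, and the fibers have dimension at most $N-N_0$. Hence $\Sigma$ has codimension $\kappa\le K$.

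Let $\F_{q_0}$ be a field of definition of a top-dimensional component of the closure of $\Sigma$. The Lang--Weil estimate \cite{LW54} says that an irreducible variety of dimension $d$ over $\Fb$, defined over $\F_q$, has $(1+o(1))q^d$ points over $\F_q$, and that any closed set of dimension $d$ has $O(q^d)$ such points. Both claims follow.
\end{proof}

By \cite{Li12}, $\kappa=0$ exactly when the maximum flow condition of that paper holds. The other extreme also occurs. Join each of $k$ unit-rate sources to each of $k$ vertices $v_1,\ldots,v_k$, and join $v_i$ by a single edge to a sink that demands the $i$th symbol. Here $K=k(k-1)$. A solution must make $K$ products vanish, each of two coefficients, and these pairs are disjoint. So $\kappa=K$, and fewer than $K$ designed coefficients are not enough.

The last theorem shows that the search for $D$ is essentially unavoidable.

\begin{theorem}
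\label{thm:hard}
Deciding solvability is {\rm W[1]}-hard with parameter $K$, even for acyclic networks with three unit-rate sources, and whether or not the characteristic is prescribed. Under the exponential time hypothesis, it cannot be done in time $\varphi(K)\,n^{o(K)}$ for any computable $\varphi$. The same holds for randomized algorithms under the randomized hypothesis.
\end{theorem}
\begin{proof}
We reduce from Multicolored Independent Set. The input is a graph on the vertices $(i,j)\in[k]\times[\ell]$, whose edges join vertices with different $i$. The question is whether there are $j_1,\ldots,j_k$ such that the vertices $(i,j_i)$ are pairwise nonadjacent. This problem is W[1]-hard, and has the stated lower bound with $k$ in place of $K$ \cite{CFK15}.

Call the three source symbols $x,y,w$. A \emph{relay} is an edge between two new vertices, and we identify it with its coding vector. A relay or a sink \emph{hears} a relay, or a source, through one new edge, which enters the tail of the listening relay and leaves the head of the relay heard. It therefore receives a scalar multiple of what it hears.

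For each $i\in[k]$, create relays $P_{i,0},Q_{i,1},P_{i,1},\ldots,Q_{i,\ell},P_{i,\ell}$. The relay $P_{i,0}$ hears $x$ and $y$. For $j\ge1$, the relay $Q_{i,j}$ hears $P_{i,j-1}$ and $w$, and the relay $P_{i,j}$ hears $Q_{i,j}$ and $y$. There are four kinds of sinks:
\begin{itemize}
\item[(1)] for each $i$, a sink that hears $P_{i,0},y,w$;
\item[(2)] for each $(i,j)$, a sink that hears $Q_{i,j},x,w$;
\item[(3)] for each edge $\{(i,j),(i',j')\}$, a sink that hears $P_{i,j},P_{i',j'},x,y$;
\item[(4)] for each $i$, a sink that hears $P_{i,\ell},w$.
\end{itemize}
Sinks of the first three kinds demand all three symbols, and those of the fourth kind demand only $y$. Hence $K=2k$, and the size is polynomial.

Consider a solution over any field. By (1), $P_{i,0}$ has a nonzero $x$-coordinate. By (2), $Q_{i,j}$ has a nonzero $y$-coordinate, so it uses $P_{i,j-1}$ with a nonzero multiplier. By (4), $P_{i,\ell}$ has zero $x$-coordinate. Hence some $P_{i,j_i}$ uses $Q_{i,j_i}$ with multiplier zero, and is therefore a multiple of $y$. By (3), no two of the vertices $(i,j_i)$ are adjacent, since otherwise a sink would miss $w$.

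Conversely, let the vertices $(i,j_i)$ be independent. Over any field, put $P_{i,0}=x+y$. Obtain $Q_{i,j}$ from $P_{i,j-1}$ by adding the multiple of $w$ that makes its $w$-coordinate equal to $1$. Put $P_{i,j}=Q_{i,j}$ for $j\ne j_i$, and $P_{i,j_i}=y$. Every relay has $y$-coordinate $1$, and $P_{i,\ell}$ has $x$-coordinate $0$. For $j\ge1$ with $j\ne j_i$, the relay $P_{i,j}$ has $w$-coordinate $1$. So all four kinds of sinks decode.
\end{proof}

The reduction uses an unbounded number of multicast sinks. It does not apply to multiple unicast, for which we have not been able to settle the following.

\vspace{0.2cm}\textbf{Open Question.} Can linear solvability of $k$ unit-rate unicast sessions be decided in time $\varphi(k)\,n^{O(1)}$, at least in acyclic networks?

\end{document}
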